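# Generating stable decisions with hidden constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator maps the auxiliary input of an optimization problem to a decision. We ask how slowly an accurate generator can vary when the hidden feasible sets are convex and 1-Lipschitz in the input. With one input feature, a 1-Lipschitz feasible generator always exists. We show that with two features, every feasible generator may have Lipschitz constant $\Omega(n^{1/6})$, where $n$ is the number of decision variables. Consequently, a Lipschitz map from a disc to the compact convex subsets of Hilbert space need not have a Lipschitz selection. We then determine the best guarantee that is independent of both dimensions. For feasible sets in a ball of radius $R$, the optimal Lipschitz constant of a $(\delta,\epsilon)$-accurate generator has order $R/(\delta+\epsilon)+\sqrt{\log(R/\delta)}$.

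# 1. Introduction

Suppose that a planner trains a model to produce a decision for each instance of a recurring optimization problem. The instances share a linear objective. They differ through an auxiliary input $u$, which determines a feasible set $\mathcal X(u)$ that the planner cannot write down. Babier, Chan, Diamant and Mahmood (henceforth Babier et al.) train such a *generator* against a learned barrier. They measure its quality by $(\delta,\epsilon)$-optimality and bound its out-of-sample error through the Rademacher complexity of the model class.

That bound is informative only if a class of low complexity contains an accurate generator. This raises a question that comes before training: *if the hidden feasible set moves no faster than the input, must some accurate generator move at a comparable speed?* We show that the answer is no, even for convex sets and two features. We also show that very small constraint violations remove most of the instability.

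## 1.1. Motivating application

In the radiation therapy problem of Babier et al., the input is a CT image and the decision is a dose distribution. Each has $128^3$ voxels, so dependence on dimension is the main concern.

The Lipschitz constant of the generator controls how differently two similar patients are treated. It is also a lower bound on the product of the spectral norms of the layers in any feedforward network with 1-Lipschitz activations that implements the generator. This product enters standard capacity bounds (Bartlett et al. 2017). Our results are asymptotic and concern convex criteria, such as limits on mean and maximum dose.

## 1.2. Contribution

1. We construct convex feasible sets in $\mathbb R^n$, indexed by a planar disc, that force every feasible generator to have Lipschitz constant $\Omega(n^{1/6})$. The same construction rules out a Lipschitz selection theorem from the plane to Hilbert space (Theorem 1 and Corollary 1).
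2. In all dimensions, we construct an exactly feasible, $\epsilon$-optimal generator with modulus of continuity $O\big(t(R/\epsilon+\sqrt{\log^+(\epsilon/t)})\big)$ (Theorem 2).
3. We determine the dimension-free Lipschitz constant of $(\delta,\epsilon)$-accurate generators up to absolute factors (Theorem 3). The costs of optimality and feasibility add, and the second is only $\sqrt{\log(R/\delta)}$.

# 2. Background and related work

## 2.1. Selections of convex sets

A feasible generator is a selection of the map $u\mapsto\mathcal X(u)$. On a line, successive projection produces a 1-Lipschitz selection; this classical idea underlies the sweeping process (Moreau 1977). On any metric space, the Steiner point gives constant $O(\sqrt n)$. This order is optimal for a single rule defined on all convex bodies (Vitale 1985, Przesławski and Yost 1989; see Argue et al. 2022 for an account). Those lower bounds use the space of all convex bodies as the domain, and they do not apply to a generator fitted to one family with Euclidean inputs. The finiteness principle of Fefferman and Shvartsman (2018) has constants that depend on the dimension of the sets.

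The best earlier dimension-free estimate that we know is the $1/2$-Hölder continuity of the minimum-norm point (Daniel 1974). Restricting this selection to a net and extending it gives a $\delta$-feasible generator with constant $O(R/\delta)$. Attouch and Wets (1993) prove Lipschitz stability for *sets* of $\epsilon$-optimal solutions.

For planar inputs and decisions in $\ell_1$, a failure of Lipschitz selection can be deduced from Naor and Schechtman (2007) by taking the fibers of a linear quotient map. That argument is unavailable in Hilbert space, where quotient maps have bounded linear right inverses. To our knowledge, the Hilbert case has not been settled before.

## 2.2. Lipschitz extension and multiscale methods

Our upper bound adapts Ball's (1992) approach to Lipschitz extension, which combines duality with averaging along a reversible Markov chain. The displacement estimate for that chain is the forward-backward martingale argument of Naor et al. (2006), which originates with Lyons and Zheng. We add projections at all dyadic times, together with a killing rate that keeps the result near a given generator.

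The planar construction uses the kinematics of a truck with trailers (Laumond 1993). It is guided by two known principles: rectifiable curves are nearly straight at most scales (Jones 1990), and averaging over directions gains half a derivative (Golse et al. 1988). The high-dimensional lower bound is a Fourier argument on the hypercube in the tradition of Enflo (1969).

# 3. Generators for a slowly varying feasible set

## 3.1. Notation

Norms are Euclidean, $d_H$ is the Hausdorff distance, and $\operatorname{Lip}(F)$ is the Lipschitz constant of $F$. Logarithms have base 2, and $[x]^+=\max\{x,0\}$, $\log^+x=[\log x]^+$. A set is $\sigma$-separated if its distinct points are at distance at least $\sigma$. All implied constants are absolute.

We use Kirszbraun's (1934) theorem: an $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^d$.

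## 3.2. Problem setup

Let $\mathcal U\subseteq\mathbb R^d$ and $f(x)=c^{\mathsf T}x$ with $\|c\|=1$. For $u\in\mathcal U$, put
$$\operatorname{opt}(u)=\min\{f(x)\mid x\in\mathcal X(u)\}.$$
We call the family $\mathcal X$ *regular* if:

1. Each $\mathcal X(u)\subset\mathbb R^n$ is nonempty, compact, convex, and contained in the ball of radius $R$ about the origin.
2. $d_H(\mathcal X(u),\mathcal X(v))\le\|u-v\|$ for all $u,v\in\mathcal U$.

The second condition makes $\operatorname{opt}$ 1-Lipschitz.

**Definition 1.** A generator $F:\mathcal U\to\mathbb R^n$ is *$\delta$-feasible* if $\operatorname{dist}(F(u),\mathcal X(u))\le\delta$ for all $u$, and *feasible* if it is 0-feasible. It is *$(\delta,\epsilon)$-accurate* if it is $\delta$-feasible and $f(F(u))\le\operatorname{opt}(u)+\epsilon$ for all $u$.

Up to strictness of the inequalities, these are the two properties that Babier et al. obtain by optimizing with a $\delta$-barrier.

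**Lemma 1.** *Fix a function $\omega$. If every finite subset of $\mathcal U$ has a $(\delta,\epsilon)$-accurate generator with $\|F(u)-F(v)\|\le\omega(\|u-v\|)$ for $u\ne v$, then so does $\mathcal U$.*

*Proof of Lemma 1.* The maps from $\mathcal U$ to the closed ball of radius $R+\delta$ form a compact space in the product topology. Each requirement is closed and involves at most two inputs. The claim follows from the finite intersection property. □

**Remark 1.** If $d=1$, order any finite set of inputs and project each decision onto the next feasible set. By Lemma 1, a 1-Lipschitz feasible generator exists for every $n$.

# 4. Instability with two features

**Theorem 1.** *Let $q\ge3$ be an integer, let $n=2q^3$, and let $\mathcal U\subset\mathbb R^2$ be the closed disc of radius $R$ about the origin. There is a regular family on $\mathcal U$ such that every $\delta$-feasible generator with $0\le\delta\le R(2q)^{-2q^2}$ satisfies $\operatorname{Lip}(F)\ge\sqrt q/230$.*

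## 4.1. Overview of the construction

Picture the input as a truck that pulls trailers of increasing length. Each trailer absorbs the sideways part of its hitch's velocity and passes on the rest, so the squared sideways speeds sum to at most one. Each trailer also carries a plane wave whose crests are nearly parallel to it. Forward motion barely changes this wave. A decision that remembers the trailers can therefore follow the input at bounded speed. A generator has no such memory, and we show that it pays at every scale.

Set
$$m=q^2,\qquad s_j=\frac{R}{96}(2q)^{j-m},\qquad w_j=\frac{s_j}{q}\qquad(j=1,\dots,m).$$
A *configuration* is a tuple $e=(e_1,\dots,e_m)$ of unit vectors in $\mathbb R^2$. Its hitches are $p_j=u-\sum_{l<j}s_le_l$. Summing the geometric series gives
$$\|p_j-u\|\le w_j. \tag{1}$$

For $k=1,\dots,q$ and a unit vector $y$, let
$$\theta_k=\Big(\cos\frac{\pi k}q,\ \sin\frac{\pi k}q\Big),\qquad a_k(y)=\Big[1-\frac q\pi|\theta_k^{\mathsf T}y|\Big]^+.$$
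The angles $\psi_k\in(-\pi/2,\pi/2]$ from the line $y^\perp$ to the lines $\mathbb R\theta_k$ are spaced $\pi/q$ apart, and $2|\psi_k|/\pi\le|\theta_k^{\mathsf T}y|\le|\psi_k|$. Hence
$$\max_k a_k(y)\ge\tfrac12,\qquad \#\{k:\ |\theta_k^{\mathsf T}y|\le\pi/q\}\le4. \tag{2}$$

Identify $\mathbb R^n$ with $\mathbb C^{m\times q}$ and define
$$\Phi_{jk}(u,e)=w_j\,a_k(e_j)\exp\big(\mathrm i\,\theta_k^{\mathsf T}p_j/w_j\big),\qquad \mathcal K(u)=\operatorname{conv}\{\Phi(u,e)\mid e\text{ a configuration}\}.$$
These sets are compact and convex. By (2), $\|\Phi\|^2\le4\sum_jw_j^2\le R^2$.

## 4.2. The feasible sets move slowly

**Lemma 2.** $d_H(\mathcal K(u),\mathcal K(v))\le10\|u-v\|$.

*Proof of Lemma 2.* Move the input from $u$ to $v$ with constant unit velocity $\xi_1$. Starting from any configuration, solve
$$\xi_{j+1}=(e_j^{\mathsf T}\xi_j)e_j,\qquad \dot e_j=\frac{\xi_j-\xi_{j+1}}{s_j}\qquad(j=1,\dots,m).$$
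Since $\dot e_j\perp e_j$, this is a smooth vector field on a product of circles, and the solution exists for all time. By induction, $\dot p_j=\xi_j$. Put $\tau_j=\|\xi_j-\xi_{j+1}\|$. Orthogonality gives
$$\sum_j\tau_j^2=\sum_j\big(\|\xi_j\|^2-\|\xi_{j+1}\|^2\big)\le1. \tag{3}$$

The point $\Phi$ is a Lipschitz function of time. Consider a time at which it and the functions $a_k(e_j)$ are differentiable. If $|\theta_k^{\mathsf T}e_j|>\pi/q$, then $\dot\Phi_{jk}=0$. For each $j$, at most four indices $k$ remain, and they satisfy
$$|\dot\Phi_{jk}|\le w_j\frac q\pi\|\dot e_j\|+|\theta_k^{\mathsf T}\xi_j|\le\frac{\tau_j}\pi+\tau_j+\frac\pi q.$$
Using (3) and $m=q^2$,
$$\|\dot\Phi\|^2\le4\sum_{j=1}^m\Big(4\tau_j^2+\frac{20}{q^2}\Big)\le96.$$
Thus each $\Phi(u,e)$ lies within $10\|u-v\|$ of some $\Phi(v,e')$. Take convex combinations, and then exchange $u$ and $v$. □

## 4.3. Every generator moves quickly

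Let $E_{jk}(u)=\exp(-\mathrm i\,\theta_k^{\mathsf T}u/w_j)$. Every point of $\mathcal K(u)$ obeys one linear inequality at each scale.

**Lemma 3.** *If $x\in\mathcal K(u)$, then $\operatorname{Re}\sum_kx_{jk}E_{jk}(u)\ge w_j/4$ for every $j$.*

*Proof of Lemma 3.* By linearity, it suffices to take $x=\Phi(u,e)$. By (1) and (2), the left side is
$$w_j\sum_ka_k(e_j)\cos\frac{\theta_k^{\mathsf T}(p_j-u)}{w_j}\ge\frac{w_j\cos1}{2}\ge\frac{w_j}4.\qquad\square$$

*Proof of Theorem 1.* The family $\mathcal X(u)=\mathcal K(u)/10$ is regular by Lemma 2. Let $F$ be a Lipschitz $\delta$-feasible generator, and put $H=10F$. Since $w_1=R(2q)^{-m}/48$ and $(2q)^m\ge3840\sqrt q$,
$$\operatorname{dist}(H(u),\mathcal K(u))\le10\delta\le\frac{w_1}{8\sqrt q}.$$
Lemma 3 and the Cauchy–Schwarz inequality now give
$$\operatorname{Re}\sum_kH_{jk}(u)E_{jk}(u)\ge\frac{w_j}8,\qquad |H_{jk}(u)|\le2w_j. \tag{4}$$

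Let $\rho(u)=\frac3{\pi R^2}[1-\|u\|/R]^+$. This probability density vanishes on the boundary of $\mathcal U$, and $\int\|\nabla\rho\|=3/R$. The derivative of $\rho H_{jk}E_{jk}$ in direction $\theta_k$ integrates to zero. The derivative of $E_{jk}$ in that direction is $-\mathrm iE_{jk}/w_j$. Therefore
$$\frac1{w_j}\Big|\int\rho H_{jk}E_{jk}\Big|\le\int\rho\,\|\nabla H_{jk}\|+\frac{6w_j}R.$$
Sum over $k$, and use (4) together with $6qw_j/R=6s_j/R\le1/16$. This gives $\sum_k\int\rho\|\nabla H_{jk}\|\ge1/16$. By Cauchy–Schwarz,
$$\sum_k\int\rho\,\|\nabla H_{jk}\|^2\ge\frac1{256q}.$$
Summing over the $q^2$ scales yields
$$\frac q{256}\le\int\rho\,\big(\|\partial_1H\|^2+\|\partial_2H\|^2\big)\le200\operatorname{Lip}(F)^2.$$
The theorem follows because $256\cdot200<230^2$. □

**Corollary 1.** *For inputs in a planar disc, the following statements hold.*

1. *For large $n$, some regular family in $\mathbb R^n$ forces $\operatorname{Lip}(F)=\Omega(n^{1/6})$ for every feasible $F$. Its sets can be taken to have nonempty interior.*
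2. *For small $\delta/R$, some regular family forces every $\delta$-feasible $F$ to have*
$$\operatorname{Lip}(F)=\Omega\bigg(\Big(\frac{\log(R/\delta)}{\log\log(R/\delta)}\Big)^{1/4}\bigg).$$
3. *Some 1-Lipschitz map to the nonempty compact convex subsets of $\ell_2$ has no Lipschitz selection.*

*Proof of Corollary 1.* For Statement 1, take $q=\lfloor(n/2)^{1/3}\rfloor$, pad with zero coordinates, and add a ball of radius $R(2q)^{-2q^2}$ to each set. For Statement 2, take the largest $q$ with $2q^2\log(2q)\le\log(R/\delta)$.

For Statement 3, let $\mathcal X_i$ be the family with $q=16^i$. The product $\prod_{i\ge1}2^{-i}\mathcal X_i(u)$ is compact and convex in $\ell_2$, and it is 1-Lipschitz because $\sum_i4^{-i}<1$. An $L$-Lipschitz selection would give $2^iL\ge4^i/230$ for all $i$, which is impossible. □

The obstruction comes from the feasible sets alone. Neither more data nor a better barrier can remove it.

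# 5. Dimension-free stability guarantees

We next construct a generator that misses Lipschitz continuity by only the square root of a logarithm. A coarse generator handles the objective, and successive corrections restore feasibility.

## 5.1. A coarse generator

The first step uses the standard nonexpansiveness argument for proximal maps.

**Lemma 4.** *Let $\mathcal U$ be finite, let $s>0$, and let $g:\mathcal U\to\mathbb R^n$ satisfy $\|g(u)\|\le R$. There are probability vectors $p^u$ on $\mathcal U$ with $\sum_ap^u_a\|a-u\|\le s$ such that $G(u)=\sum_ap^u_ag(a)$ is $(R/s)$-Lipschitz.*

*Proof of Lemma 4.* For a probability vector $p$, put $\bar a(p)=\sum_ap_aa$ and $\bar g(p)=\sum_ap_ag(a)$. Let $p^u$ minimize
$$J_u(p)=\sum_ap_a\|a-u\|^2+\|\bar a(p)-u\|^2+(s/R)^2\|\bar g(p)\|^2.$$
The point mass at $u$ has value at most $s^2$, which proves the first claim.

With $z(p)=(\bar a(p),(s/R)\bar g(p))$, the function $J_u-\|z\|^2$ is affine in $p$. Optimality therefore gives $J_u(p^v)\ge J_u(p^u)+\|z(p^v)-z(p^u)\|^2$. Add the same inequality with $u$ and $v$ exchanged, and write $\Delta=\bar a(p^u)-\bar a(p^v)$. We obtain
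$$\|\Delta\|^2+(s/R)^2\|G(u)-G(v)\|^2\le2(u-v)^{\mathsf T}\Delta\le\|u-v\|^2+\|\Delta\|^2.\qquad\square$$

If each $g(a)$ is an optimal solution for input $a$, then convexity and regularity show that $G$ is $(s,s)$-accurate.

## 5.2. Restoring feasibility

The next lemma is proved in the Electronic Companion.

**Lemma 5.** *Consider a regular family on a finite $\sigma$-separated set. Let $G$ be $L$-Lipschitz and $\eta$-feasible, and let $m\ge1$ be an integer with $2^m\ge\eta^2/\sigma^2$. There is a feasible $F$ with $\|F(u)-G(u)\|\le4\eta$ for all $u$ and $\operatorname{Lip}(F)\le5L+9\sqrt m$.*

**Theorem 2.** *For every regular family and $0<\epsilon\le R$, there is a $(0,\epsilon)$-accurate generator such that, whenever $t=\|u-v\|>0$,*
$$\|F(u)-F(v)\|\le400\,t\Big(\frac R\epsilon+\sqrt{\log^+(\epsilon/t)}\Big).$$

*Proof of Theorem 2.* By Lemma 1, assume that $\mathcal U$ is finite. Define
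$$L_k=14^k\lceil7R/\epsilon\rceil,\qquad\eta_0=\epsilon/7,\qquad\eta_{k+1}=2^{-L_k^2/4}\eta_k,\qquad\sigma_k=2^{-L_k^2/2}\eta_k.$$
Since $L_k\ge7$, we have $15L_k\sigma_k\le\eta_{k+1}\le2^{-12}\eta_k$. Lemma 4 gives an $L_0$-Lipschitz, $(\eta_0,\eta_0)$-accurate generator $G_0$.

Suppose that $G_k$ is $L_k$-Lipschitz and $\eta_k$-feasible. Apply Lemma 5 with $m=L_k^2$ on a maximal $\sigma_k$-separated subset of $\mathcal U$. Extend the result by Kirszbraun's theorem to an $L_{k+1}$-Lipschitz map $G_{k+1}$. Every input is within $\sigma_k$ of the subset, so
$$\operatorname{dist}(G_{k+1}(u),\mathcal X(u))\le(14L_k+1)\sigma_k\le\eta_{k+1},$$
$$\|G_{k+1}(u)-G_k(u)\|\le4\eta_k+15L_k\sigma_k\le5\eta_k.$$
The maps $G_k$ converge to a feasible $F$ with $\|F(u)-G_k(u)\|\le6\eta_k$. In particular, $f(F(u))\le\operatorname{opt}(u)+7\eta_0=\operatorname{opt}(u)+\epsilon$.

Let $k$ be the least index with $\eta_k\le t$. Then $\|F(u)-F(v)\|\le(L_k+12)t$. If $k\le1$, then $L_k\le112R/\epsilon$. If $k\ge2$, then $t<\eta_{k-1}\le2^{-L_{k-2}^2/4}\epsilon$, so $L_k=196L_{k-2}\le392\sqrt{\log(\epsilon/t)}$. Both cases give the stated bound. □

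# 6. The optimal trade-off between accuracy and stability

Let $\Lambda(\delta,\epsilon)$ be the supremum, over all $d$, $n$, objectives and regular families, of the least Lipschitz constant of a $(\delta,\epsilon)$-accurate generator.

**Theorem 3.** *For $0<\delta\le R/16$ and $0\le\epsilon\le R$,*
$$\Lambda(\delta,\epsilon)=\Theta\Big(\frac R{\delta+\epsilon}+\sqrt{\log(R/\delta)}\Big).$$

*Proof of Theorem 3.* **Upper bound.** Apply Theorem 2 with tolerance $\epsilon'=(\delta+\epsilon)/3$. Restrict the generator to a maximal $\sigma$-separated set, where $\sigma=\delta^2/(10^4R)$. There it is Lipschitz with constant
$$L=400\big(R/\epsilon'+\sqrt{\log(R/\sigma)}\big).$$
This has the claimed order. It is also at most $2800R/\delta$, so $(L+1)\sigma\le\delta/3$. A Kirszbraun extension $G$ is therefore $(\delta/3,\ \epsilon'+\delta/3)$-accurate. The shifted map $G-(2\delta/3)c$ is $(\delta,\epsilon)$-accurate.

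**The logarithmic term.** For $z\in\{\pm1\}^r$, let
$$\mathcal C(z)=\{x\in[-1,1]^r\mid z^{\mathsf T}x\ge r/2\}.$$
Suppose that $z'$ differs from $z$ in at most $h$ places and that $x\in\mathcal C(z)$. Then $z'^{\mathsf T}x\ge r/2-2h$, so $(1-\gamma)x+\gamma z'\in\mathcal C(z')$ for $\gamma=\min\{1,4h/r\}$. Hence
$$d_H(\mathcal C(z),\mathcal C(z'))^2\le\min\{4r,\ 64h^2/r\}. \tag{5}$$

Fix $k\ge1$, and let $d=2^{k-1}$ and $\mathcal U=\{\pm4\}^d$. For each $r\in\{1,2,4,\dots,d\}$, split the coordinates into $r$ equal blocks. Let $z^r(u)\in\{\pm1\}^r$ list the products of the signs in these blocks. Define $\mathcal X(u)=\prod_r\mathcal C(z^r(u))$, which lies in the ball of radius $2^{k/2}$. If $u$ and $v$ differ in $h$ places, then (5) gives
$$d_H(\mathcal X(u),\mathcal X(v))^2\le\sum_{r\le4h}4r+\sum_{r>4h}\frac{64h^2}r\le64h=\|u-v\|^2.$$

Let $F=(F^r)_r$ be $\frac14$-feasible. Then $z^r(u)^{\mathsf T}F^r(u)\ge r/2-\sqrt r/4\ge r/4$. For uniform $u$, the $r$ numbers $\mathbb E[z^r_bF^r_b]$ thus sum to at least $r/4$, and their squares sum to at least $r/16$. Each is a Walsh–Fourier coefficient of degree $d/r$. Write $u^{(i)}$ for $u$ with coordinate $i$ negated. Parseval's identity gives
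$$\sum_{i=1}^d\mathbb E\|F^r(u)-F^r(u^{(i)})\|^2=4\sum_S|S|\,\|\widehat{F^r}(S)\|^2\ge\frac d4. \tag{6}$$
Sum over the $k$ values of $r$. Along some edge, which has length 8, $F$ moves by at least $\sqrt k/2$. Thus $\operatorname{Lip}(F)\ge\sqrt k/16$.

Now take $k=\lfloor2\log(R/\delta)-4\rfloor\ge\frac34\log(R/\delta)$, and scale inputs and decisions by $R2^{-k/2}\ge4\delta$. The family becomes regular, and $\Lambda(\delta,\epsilon)\ge\sqrt{\log(R/\delta)}/20$.

**The first term.** If $\delta+\epsilon>R/4$, the previous bound suffices. Otherwise, let $\tau=2(\delta+\epsilon)$, $\mathcal U=\{\pm\tau\}$ and $f(x)=x_2$. Let $\mathcal X(u)$ be the segment from $(R/2,-u)$ to $(-R/2,u)$. The point of $\mathcal X(\tau)$ nearest to an accurate decision $F(\tau)$ has $x_2\le-\tau/2$, and hence $x_1\ge R/4$. So $F_1(\tau)\ge R/8$, and symmetrically $F_1(-\tau)\le-R/8$. Therefore $\operatorname{Lip}(F)\ge R/(16(\delta+\epsilon))$. □

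The hypercube edges have length $t=8R2^{-k/2}$ after scaling. The factor $\sqrt{\log(1/t)}$ in Theorem 2 is therefore optimal as well.

**Remark 2.** Solving instances separately cannot achieve these bounds. Consider any rule that sees only a convex set and returns a point within $R/4$ of it. Apply the rule to the sets $(R/\sqrt n)\,\mathcal C(z)$ with $z\in\{\pm1\}^n$. The derivations of (5) and (6) with $r=d=n$ give two sets within $8R/n$ of each other whose decisions are at least $R/(2\sqrt n)$ apart. A stable generator must depend on the family as a whole.

Feasible sets with interior allow exact feasibility and Lipschitz continuity together.

**Corollary 2.** *If every set in a regular family contains a ball of radius $r_0$, and $0<\epsilon\le R$, then some $(0,\epsilon)$-accurate generator has Lipschitz constant $O(R/\epsilon+\sqrt{\log(R/r_0)})$.*

*Proof of Corollary 2.* By Lemma 1, assume that $\mathcal U$ is finite. Apply Lemma 4 to the centers of the balls, with $s=r_0/2$, to obtain a $(2R/r_0)$-Lipschitz map $Z$. Every point within $r_0$ of $Z(u)$ is within $r_0/2$ of $\mathcal X(u)$. Comparing support functions shows that $\mathcal X(u)$ contains the ball of radius $r_0/2$ about $Z(u)$.

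Put $\gamma=r_0\epsilon/(4R^2)$, and take a $(\gamma r_0/4,\ \epsilon/2)$-accurate $G$ from Theorem 3. Then $(1-\gamma)G+\gamma Z$ is feasible, because the ball about $Z$, scaled by $\gamma$, absorbs the error of $G$. Its objective gap is at most $\epsilon/2+2R\gamma\le\epsilon$. Its Lipschitz constant is at most $\operatorname{Lip}(G)+1$, which has the stated order. □

# 7. Conclusion

Slowly varying convex constraints can force rapidly varying decisions as soon as the input has two features. Tolerating violations of size $\delta$ limits the cost of feasibility to order $\sqrt{\log(R/\delta)}$, and no smaller bound holds in all dimensions.

Two exponents remain undetermined. For exact feasibility with planar inputs, the worst Lipschitz constant lies between orders $n^{1/6}$ and $n^{1/2}$. For fixed $d\ge2$, the exponent of $\log(R/\delta)$ lies between $1/4$ and $1/2$. Our upper bounds prove that stable generators exist, and they do not show that a particular training method finds one.

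# Electronic Companion

## EC.1. Proof of the correction lemma (Lemma 5)

**Reduction to a weighted inequality.** Take positive weights $a_{uv}=a_{vu}$ on pairs of distinct inputs and $b_u$ on inputs, and set $a_{uu}=0$. Put
$$Q(g)=\sum_{\{u,v\}}a_{uv}\|g(u)-g(v)\|^2+\sum_ub_u\|g(u)\|^2,$$
$$D=\sum_{\{u,v\}}a_{uv}\|u-v\|^2,\qquad\beta=\sum_ub_u,\qquad M^2=12L^2+75m+4.$$
We will find $g$ such that $G+g$ is feasible and
$$Q(g)\le M^2D+14\eta^2\beta. \tag{EC.1}$$
The admissible $g$ form a compact convex set, so the same conclusion then holds for nonnegative weights. The difference between the two sides is convex in $g$ and linear in the weights. By the minimax theorem, a single $g$ works for all weights. It satisfies $\|g(u)-g(v)\|\le M\|u-v\|$ and $\|g(u)\|\le\sqrt{14}\,\eta$. Since $L+M\le5L+9\sqrt m$, the map $F=G+g$ proves the lemma.

**A killed random walk.** Let $\pi_u=2(b_u+\sum_va_{uv})$, and scale the weights so that $\sum_u\pi_u=1$. A live walker at $u$ moves to $v\ne u$ with probability $a_{uv}/\pi_u$, stays alive at $u$ with probability $1/2$, and dies with probability $b_u/\pi_u$. A dead walker stays where it died. Write $Z_t$ for the position at time $t$ and $P$ for the matrix of live transitions. Then $P^tg(u)=\mathbb E_u[g(Z_t)\mathbf 1_{\text{alive}}]$.

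The operator $P$ is self-adjoint on $L^2(\pi)$. The matrix $P-I/2$ is nonnegative with row sums below $1/2$, so the eigenvalues $\lambda$ of $I-P$ lie in $(0,1)$. Moreover, $Q(g)=\langle g,(I-P)g\rangle_\pi$. For any scalar or vector functions $\varphi,r_0,\dots,r_m$,
$$\sum_{j\ge0}2^{-j}\|(I-P^{2^j})\varphi\|_\pi^2\le4Q(\varphi), \tag{EC.2}$$
$$Q\Big(\sum_{j=0}^mP^{2^j-1}r_j\Big)\le\sum_{j=0}^m2^{-j}\|r_j\|_\pi^2. \tag{EC.3}$$
It suffices to check these on each eigenspace. The first follows from $\sum_j2^{-j}\min\{1,2^j\lambda\}^2\le4\lambda$. The second follows from Cauchy–Schwarz and
$$\lambda\sum_{j\ge0}2^j(1-\lambda)^{2^{j+1}-2}\le\lambda\sum_{i\ge0}(1-\lambda)^i=1,$$
where term $j$ is compared with the indices $2^j-1\le i\le2^{j+1}-2$.

**Displacement of the walk.** Let $\rho_t(u)=\mathbb E_u\|Z_t-u\|$. We claim that
$$\|\rho_t\|_\pi^2\le25tD. \tag{EC.4}$$
Replace each death by a holding step to obtain a reversible chain $Y$, started from its stationary law $\pi$. The walk $Z$ is $Y$ stopped at a random time, so it suffices to bound $\max_{1\le l\le t}\|Y_l-Y_0\|$. Put $\mu(u)=\mathbb E_u[Y_1-u]$ and
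$$A_i=Y_{i+1}-Y_i-\mu(Y_i),\qquad B_i=Y_i-Y_{i+1}-\mu(Y_{i+1}).$$
The $A_i$ are martingale differences. By reversibility, the $B_i$ are martingale differences in reversed time. Each of $A_i$, $B_i$ and $\mu(Y_i)$ has second moment at most $\mathbb E\|Y_1-Y_0\|^2=2D$. Also,
$$2(Y_l-Y_0)=\sum_{i<l}A_i-\sum_{i<t}B_i+\sum_{l\le i<t}B_i-\mu(Y_l)+\mu(Y_0).$$
Take the maximum over $1\le l\le t$ of the norm of each term, and apply Doob's inequality to the first and third. In units of $\sqrt{2tD}$, the five $L^2$ norms are at most $2,1,2,1,1$. Hence $\mathbb E\max_l\|Y_l-Y_0\|^2\le\frac{49}4\cdot2tD$, which proves (EC.4).

**Drift of the given generator.** Put $h(u)=\pi_u^{-1}\sum_va_{uv}(G(u)-G(v))$ and $w=(I-P)^{-1}h$. Summing the expected increments gives
$$\mathbb E_uG(Z_t)-G(u)=-\sum_{i<t}P^ih(u)=-(I-P^t)w(u).$$
Furthermore,
$$Q(w)=\langle w,h\rangle_\pi=\sum_{\{u,v\}}a_{uv}(w(u)-w(v))^{\mathsf T}(G(u)-G(v))\le L\sqrt{D\,Q(w)}.$$
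Thus $Q(w)\le L^2D$. The probability of death by time $t$ is $(I-P^t)\mathbf 1$, and $Q(\mathbf 1)=\beta$.

**Averaging and projecting.** Let $G(u)+g_m(u)$ be the projection of $G(u)$ onto $\mathcal X(u)$. For $j=m-1,\dots,0$ and $t=2^j$, let $G(u)+g_j(u)$ be the projection onto $\mathcal X(u)$ of
$$y_j(u)=\mathbb E_u\big[G(Z_t)+g_{j+1}(Z_t)\mathbf 1_{\text{alive}}\big].$$
The vector in brackets lies in $\mathcal X(Z_t)$ if the walker is alive, and within $\eta$ of that set otherwise. Convexity and regularity give
$$\operatorname{dist}(y_j(u),\mathcal X(u))\le\rho_t(u)+\eta\,(I-P^t)\mathbf 1(u).$$
The residual $r_j=g_j-P^tg_{j+1}$ therefore satisfies
$$\|r_j(u)\|\le\rho_t(u)+\eta\,(I-P^t)\mathbf 1(u)+\|(I-P^t)w(u)\|.$$
By (EC.2) and (EC.4),
$$\sum_{j<m}2^{-j}\|r_j\|_\pi^2\le3\big(25mD+4\eta^2\beta+4L^2D\big).$$

Set $r_m=g_m$. Separation gives $1=\sum_u\pi_u\le2\beta+4D/\sigma^2$, so
$$2^{-m}\|r_m\|_\pi^2\le2^{-m}\eta^2\le2\eta^2\beta+4D.$$
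Unrolling the recursion gives $g_0=\sum_{j=0}^mP^{2^j-1}r_j$. Inequality (EC.3) now yields (EC.1) for $g=g_0$, and $G+g_0$ is feasible by construction. □
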